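# Staffing and Routing Without Large Agent Pools: A Dimension-Free Square-Root Bound for an LP-Based Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program (LP) is known to give asymptotically optimal staffing and routing for a fixed call center network whose agent pools grow large. This paper treats arbitrary networks, in which every agent may be different and a customer class may never be seen twice. We add one linear constraint to the LP: no agent receives more than a fraction $1/d$ of any class. We then construct an integer staffing vector and a nonpreemptive routing policy that does not observe the doubly stochastic arrival rates. Their expected cost exceeds the constrained LP value by at most $C(d^{-1/2}+\vartheta)$ per call, where $\vartheta$ measures how quickly demand varies. Penalties are normalized to be at most one, and service times must have uniformly bounded second moments and must not concentrate near zero. The constant $C$ depends only on those service time bounds, and the order $d^{-1/2}$ cannot be improved. If mean patience is bounded, no nonpreemptive policy beats the original LP by more than $C\vartheta$ per call. We also prove a converse for constant demand, exponential patience, unlimited hiring, and bounded wages and margins. There, the LP bound is asymptotically attainable if and only if the added constraint is asymptotically free for every fixed $d$.

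*Subject classifications:* call centers; skills-based routing; staffing; doubly stochastic arrivals; heterogeneous servers; online rounding; performance bounds.

## 1. Introduction

This paper asks when a call center can be staffed and controlled by linear programming. Bassamboo, Harrison, and Zeevi (2006), hereafter BHZ, gave an answer for a fixed network with $m$ customer classes and $r$ agent pools. They showed that an LP gives both an asymptotic lower bound on cost and a policy that attains it, provided that the pools grow large and demand varies slowly relative to the exponential service times. They expected the distributional assumption on service to be removable.

A large call center need not have large pools. Agents differ in their skills and speeds, and calls differ in language, product, and account history. A model that records these differences has pools of size one, and classes whose arrival rates are too small to estimate. Neither a pool nor a class then obeys a law of large numbers.

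It is not obvious that the LP means anything in that setting. It plans for many agents to be busy all the time, so the agent it selects for a call is almost never free. Sending the call to whoever is free changes the mix of work that each agent performs, and therefore changes the capacity of the system. Such feedback can destabilize natural routing rules even in a fixed network (Stolyar and Yudovina 2013).

We show that large pools are unnecessary. It is enough that each call can be *spread* over $d$ agents, who need have nothing else in common. The loss is then of order $d^{-1/2}$, as it is for one pool of $d$ identical servers. Under the service time bounds (1) below, the contributions are as follows.

(1) We prove an *online rounding theorem*. Take any arrival sequence and any fractional assignment that respects capacity in expectation and has entries at most $1/d$. It can be implemented without waiting or preemption, at the loss of a fraction $O(d^{-1/2})$ of the assigned calls (Theorem 2).

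(2) We give a *joint staffing and routing method* for unobserved, doubly stochastic demand. Its cost is within $O(d^{-1/2}+\vartheta)$ per call of the LP with the spread constraint (Theorem 3). The bound does not depend on $m$, $r$, the compatibility graph, or the load, and its order in $d$ is sharp.

(3) We extend the BHZ *lower bound* to this setting, for nonpreemptive policies and bounded mean patience (Theorem 1). In the BHZ regime, the two bounds establish asymptotic optimality for general service laws with finite variance.

(4) We prove that spreading is *necessary* under constant demand, exponential patience, unlimited hiring, and bounded wages and margins (Theorem 4). This characterizes the sequences of such systems for which the LP bound is attainable.

**Existing Approaches and Related Work.** The staffing LP is due to Harrison and Zeevi (2005). Bassamboo et al. (2010) obtain finer error estimates for one class and one pool, and Atar and Shwartz (2008) study one class served by individually different agents. Ata and Kaşıkaralar (2026) give a computational method for larger networks, still with many servers per pool.

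Growing compatibility graphs are studied by Tsitsiklis and Xu (2017), Weng et al. (2020), Rutten and Mukherjee (2023), and Zhao and Mukherjee (2023). Those results concern subcritical load, and they rely on expansion or connectivity of the graph, or on a limiting structure for the service rates. Our bounds allow full load and overload, with a different service law for every call–agent pair.

For reusable resources, Levi and Radovanović (2010) and Feng et al. (2022) obtain guarantees that tend to one as the number of *identical* units grows. For individual resources, Dickerson et al. (2018) obtain a factor of essentially one half by dividing the planned assignment probability by the probability of availability. We use that device.

The closest precedent for Theorem 2 is the marking algorithm of Cohen and Wajc (2018) for online matching, in which servers never return. We borrow its use of fictitious assignments to preserve marginal probabilities. That algorithm loses $O(\sqrt{\log d/d})$ on average on $d$-regular graphs, where a loss of order $d^{-1/2}$ is unavoidable. For general fractional matchings with entries at most $1/d$, its per-edge guarantee has a cube-root loss (see Cohen et al. 2019). The new ingredient here is a recursion that reaches the square-root order for general plans and returning servers. It resembles both overflow hierarchies in telephony (Wilkinson 1956) and rounding by repeated halving (Lovász et al. 1986).

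Our learning step uses known ideas: shadow routing (Stolyar and Tezcan 2011), the drift-plus-penalty argument (Neely 2010), and the averaging of online iterates (Cesa-Bianchi et al. 2004).

Section 2 describes the model, and §3 introduces the two parameters that replace the usual limiting regime. Section 4 states the results, §5 gives examples, and §6 concludes. The main proofs are in Appendix A and the auxiliary proofs in Appendix B.

## 2. Problem Formulation

There are $m$ customer classes and $r$ pools, where $m$ and $r$ are arbitrary positive integers. Up to $\bar b_k\in\{1,2,\ldots,\infty\}$ agents can be hired into pool $k$, each at cost $c_k>0$ for the planning period $[0,T]$. Taking $\bar b_k=1$ models an individual agent.

A pair $(i,k)$ is an *activity* if pool $k$ can serve class $i$. Its service time $\sigma_{ik}>0$ has mean $s_{ik}$ and survival function $\bar G_{ik}(t)=\mathbb P(\sigma_{ik}>t)$. We assume throughout that, for some $M\ge1$ and every activity,

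$$\bar G_{ik}(1)\ge 1/M,\qquad \mathbb E\,\sigma_{ik}^2\le M. \tag{1}$$

In particular, $1/M\le s_{ik}\le\sqrt M$. **The letter $C$ denotes a finite constant that depends only on $M$** and may change from line to line. We write $|\cdot|$ for the $\ell^1$ norm.

The arrival rate $\Lambda(t)\in\mathbb R^m_+$ is a measurable stochastic process, set equal to zero outside $[0,T]$. Given $\Lambda$, the classes arrive as independent Poisson processes with these rates. The expected call volume

$$V=\mathbb E\int|\Lambda(t)|\,dt$$

is positive and finite.

Each caller has a finite patience time, possibly zero, whose law depends on the class. A class $i$ call that is not started within its patience time abandons, at a penalty $p_i\in[0,1]$. The upper bound on $p_i$ only fixes the monetary unit. Service times, patience times, and arrivals are mutually independent.

**Controls and Objective.** The manager first chooses an integer staffing vector $0\le B\le\bar b$, knowing only the law of $\Lambda$. A routing policy then decides when each call starts and with which free agent. It may randomize and may leave agents idle. It may not interrupt a service, and it has no advance knowledge of arrivals, service times, or patience times. Calls present at time $T$ may still be served.

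The cost $J$ is $c\cdot B$ plus the expected total penalty. Let $J^*$ be the infimum of $J$.

**Discussion.** In defining $J^*$ we allow the routing policy to see the entire path of $\Lambda$. The policy that we construct does not use this information. It also starts every call on arrival or not at all, so its cost does not depend on the patience laws.

## 3. Two Measures of Scale

**Spread.** For $\lambda\in\mathbb R_+^m$, $b\in\mathbb R_+^r$, and $d\ge0$, let $\pi_d(\lambda,b)$ be the value of the LP

$$
\begin{aligned}
\min\quad&\sum_i p_i\lambda_i\Big(1-\sum_k x_{ik}\Big)\\
\text{s.t.}\quad&\sum_kx_{ik}\le1,\qquad \sum_i\lambda_is_{ik}x_{ik}\le b_k,\qquad d\,x_{ik}\le b_k,\qquad x\ge0.
\end{aligned}\tag{2}
$$

The variables are indexed by activities, and $x_{ik}$ is the fraction of class $i$ sent to pool $k$. Define

$$\varphi_d(b)=c\cdot b+\mathbb E\int_0^T\pi_d(\Lambda(t),b)\,dt,\qquad \Phi_d=\min_{0\le b\le\bar b}\varphi_d(b).$$

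For $d=0$ this is the staffing problem of BHZ, written in terms of routing fractions. The third constraint in (2) is the *spread constraint*. It limits each agent's share of a class to $1/d$. It is jointly linear in $(x,b)$, so the staffing problem remains an LP with recourse.

The spread constraint is redundant for an activity whose pool is large ($b_k\ge d$) or whose class is large ($\lambda_i\ge Md$). It can also be free when neither is large, as Example 2 shows.

Multiplying row $i$ of a feasible solution by $\min(1,\lambda_i/\lambda_i')$ shows that

$$|\pi_d(\lambda,b)-\pi_d(\lambda',b)|\le|\lambda-\lambda'|. \tag{3}$$

With small pools, integrality of the staffing vector matters. The spread constraint controls its cost.

**Proposition 1.** *For every $d\ge1$ and $0\le b\le\bar b$, there is a vector $B$ with $B_k\in\{\lfloor b_k\rfloor,\lceil b_k\rceil\}$ such that $\varphi_d(B)\le\varphi_d(b)+V/\sqrt d$. Independent randomized rounding achieves this bound in expectation.*

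**Variation of Demand.** For an integer $\ell\ge1$, put

$$D(\ell)=\sup_{|h|\le2\ell}\mathbb E\int_{\mathbb R}|\Lambda(t+h)-\Lambda(t)|\,dt,\qquad \vartheta(\ell)=\frac1\ell+\frac{D(\ell)}V,$$

and let $\vartheta=\inf_\ell\vartheta(\ell)$.

Suppose that the expected total variation of $\Lambda$, including its jumps at $0$ and $T$, is at most $V/\kappa$ for some $\kappa\ge1$. Then $D(\ell)\le2\ell V/\kappa$, and so $\vartheta\le5\kappa^{-1/2}$. For constant demand and $T\ge1$, we have $\vartheta=O(T^{-1/2})$.

## 4. Main Results

### 4.1. A Lower Bound on Achievable Performance

**Theorem 1.** *Suppose that (1) holds and every patience law has mean at most $M$. Then*

$$J^*\ge\Phi_0-C\vartheta V.$$

### 4.2. A Routing Policy When a Fractional Plan Is Given

In this subsection the arrivals are arbitrary. There is a finite set of agents $a$ and a finite sequence of calls $j$, arriving at times $t_1<t_2<\cdots$. Each compatible pair has a survival function $\bar G_{ja}$ satisfying (1).

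**Definition 1.** A *$d$-spread plan* is an array $x_{ja}\in[0,1/d]$, supported on compatible pairs, such that $\sum_ax_{ja}\le1$ for every call and

$$L_a(t):=\sum_{j:\,t_j\le t}x_{ja}\bar G_{ja}(t-t_j)\le1\quad\text{for all }a\text{ and }t.$$

We call $L_a$ the *load* of agent $a$. The calls and the plan are fixed in advance, but row $j$ is revealed to the router only at time $t_j$.

**Definition 2 (Trimming).** Given nonnegative weights $x'_{ja}$, the *trimmed* weights are defined in order of arrival by

$$x''_{ja}=\min\Big\{x'_{ja},\ 1-\sum_{l<j}x''_{la}\bar G_{la}(t_j-t_l)\Big\}.$$

Trimmed weights are nonnegative, and their loads never exceed one.

**The Halving Cascade.** The policy is defined recursively in $d$. If $d<64$, it routes no calls. Otherwise, put $\varepsilon=d^{-1/2}$ and label each agent *front* or *back* by an independent fair coin, once and for all. Discard any call that has more than $2/3$ of a unit of planned weight on front agents, and delete its row from the plan. For the remaining calls and for front agents $a$, define

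$$y_{ja}=(1-\varepsilon)x_{ja},\qquad q_{ja}=1-\sum_{l<j}y_{la}\bar G_{la}(t_j-t_l),\qquad g_{ja}=\frac{y_{ja}}{q_{ja}}.$$

Then $q_{ja}\ge\varepsilon$, so $g_{ja}\le\varepsilon\le1/8$. Put $\alpha_j=\sum_{a\text{ front}}y_{ja}\le2/3$. When call $j$ arrives, let $A_j$ be the sum of $g_{ja}$ over the front agents that are free, and proceed as follows.

- If $A_j\le1$, select at most one free front agent, choosing $a$ with probability $g_{ja}$. The selected agent serves the call.
- If $A_j>1$, select each free front agent independently with probability $g_{ja}$. A selected agent performs a *fictitious* service: it is held unavailable for an independent simulated time with survival function $\bar G_{ja}$, and it does not serve the call.
- If no agent is selected, the call *overflows*, with weight $x_{ja}/(1-\alpha_j)$ on each back agent $a$.

The overflow weights are at most $3/d$, and they sum to at most one for each call. After trimming, they form a $(d/3)$-spread plan for the back agents. The cascade with parameter $d/3$ is applied to that plan, with fresh randomness.

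Let $P_{ja}$ be the probability that agent $a$ actually serves call $j$.

**Theorem 2.** *Suppose that (1) holds, and let $x$ be a $d$-spread plan with $d\ge1$.*

*(a) The halving cascade satisfies*

$$\sum_{j,a}(x_{ja}-P_{ja})^+\le\frac C{\sqrt d}\sum_{j,a}x_{ja}.$$

*(b) For $d\ge2$, a variant with slightly reduced overflow weights satisfies, for every call $j$ and agent $a$,*

$$P_{ja}\ge\Big(1-C\sqrt{(\log d)/d}\Big)x_{ja}.$$

The reason for halving is as follows. If agents are free a fraction $\varepsilon$ of the time, then $A_j$ fluctuates on the scale $(\varepsilon d)^{-1/2}$. A single stage that tries to take every call has $\mathbb EA_j\approx1$, and these fluctuations become losses. Balancing them against idleness gives only $d^{-1/3}$.

A stage that takes half of each call almost never saturates. It passes its fluctuations on to the back agents, whose loads depend on them only through their integral over a service time. That integral is of order $d^{-1/2}$, because each front agent starts only a few services in such an interval. The losses of successive stages then form a geometric series.

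### 4.3. A Discrete-Review Policy When Λ Is Not Observable

Fix $d\ge1$, an integer $\ell\ge1$, and an integer staffing vector $B$. Index the hired agents by $a$, and divide time into review periods $I_\nu=[\nu\ell,(\nu+1)\ell)$, $\nu\in\mathbb Z$.

In each period, every agent has a virtual backlog $Z_a$ that starts at zero and drains at unit rate while positive. For class $i$, let $\psi_i(Z)=(\psi_{ia}(Z))_a$ maximize

$$\sum_a\psi_{ia}\big(p_i-\sqrt d\,s_{ia}Z_a\big)\quad\text{subject to}\quad0\le\psi_{ia}\le\frac1d,\quad\sum_a\psi_{ia}\le1. \tag{4}$$

We use the greedy maximizer, which gives weight only to compatible agents with positive coefficients. A class $i$ arrival increases each $Z_a$ by $s_{ia}\psi_{ia}(Z)$. At the end of the period, set

$$\hat x^\nu_{ia}=\frac1\ell\int_{I_\nu}\psi_{ia}(Z(t))\,dt.$$

Each class $i$ call arriving in $I_{\nu+1}$ receives the weights $\hat x^\nu_{ia}$. These weights are trimmed and passed to the halving cascade. Trimming and the cascade run throughout the horizon, without restarts.

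The weights $\hat x^\nu_{ia}$ are defined even for a class that has never appeared. No class arrival rate is estimated.

**Theorem 3.** *Suppose that (1) holds. Let $d\ge1$ and $0\le b\le\bar b$, and choose $B$ as in Proposition 1. For arbitrary patience laws, the policy above has cost*

$$J\le\varphi_d(b)+C\big(d^{-1/2}+\vartheta(\ell)\big)V.$$

Choose $b$ to minimize $\varphi_d$, and choose $\ell$ with $\vartheta(\ell)\le2\vartheta$. If mean patience is at most $M$, Theorems 1 and 3 give

$$0\le J-J^*\le(\Phi_d-\Phi_0)+C\big(d^{-1/2}+\vartheta\big)V. \tag{5}$$

The network enters this bound only through the difference between two LP values.

### 4.4. Necessity of the Spread Constraint

**Theorem 4.** *Suppose that (1) holds, that $\Lambda(t)=\lambda$ is deterministic and constant on $[0,T]$ with $T\ge1$, and that $\bar b_k=\infty$ for all $k$. Let patience be exponential with means at most $M$. Assume that the wage rates $w_k=c_k/T$ satisfy*

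$$\frac1M\le w_k\le M\quad\text{for all }k,\qquad \min_kw_ks_{ik}\le p_i-\frac1M\quad\text{for all }i.$$

*If $J^*\le\Phi_0+\delta V$ for some $\delta\ge0$, then for every $d\ge1$,*

$$\Phi_d\le\Phi_0+C\sqrt{d\,(\delta+T^{-1/2})}\;V.$$

*Consequently, along any sequence of such systems with a common $M$ and $T\to\infty$,*

$$\frac{J^*-\Phi_0}V\to0\quad\text{if and only if}\quad\frac{\Phi_d-\Phi_0}V\to0\ \text{ for every fixed }d.$$

## 5. Examples

**Example 1 (The BHZ Regime).** Fix the network. After a change of time scale, the $\kappa$th system of BHZ has arrival rate $N\Lambda(t/\kappa)$, horizon $\kappa T$, and personnel costs $\kappa c$, where $N=f(\kappa)/\kappa\to\infty$. Its LP staffing vector is $Nb_*$ for a fixed vector $b_*$.

Let $d$ be the smallest positive component of $Nb_*$, or $d=N$ if $b_*=0$. Then $\Phi_d=\Phi_0$. Moreover, $\vartheta\to0$ by continuity of translation in $L^1$. Hence (5) gives $J-J^*=o(f(\kappa))$ for all service laws with finite second moments and all patience laws with finite means. No growth condition linking $N$ and $\kappa$ is needed. If $\Lambda$ has finite expected total variation, the gap per call is $O(N^{-1/2}+\kappa^{-1/2})$.

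**Example 2 (An Arbitrary Graph at Full Load).** Fix a set of individual agents and a constant demand vector, and take $p_i=1$. Suppose that each class has at least $d$ compatible agents, and that splitting every class evenly among its agents gives no agent a utilization above one. Then $\pi_d=0$. By Theorem 3, the fraction of calls lost is at most $C(d^{-1/2}+T^{-1/2})$. This holds for every compatibility graph, even when every agent's planned utilization is exactly one.

**Example 3 (Sharpness).** Take one class with arrival rate $d$ and one pool with unlimited hiring. Let service and patience be exponential with mean one, and put $p=1$ and $c=T/2$. Then $\Phi_d=\Phi_0=dT/2$ and $V=dT$.

Every call leaves at rate one whether it is waiting or in service. So, under any policy, the number present at time $t$ is Poisson with mean $d(1-e^{-t})$. With $Y$ Poisson of mean $d$,

$$\liminf_{T\to\infty}\frac{J^*}T\ge\min_B\Big\{\frac B2+\mathbb E(Y-B)^+\Big\}=\frac d2+\frac12\min_B\mathbb E|Y-B|.$$

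The last term is of order $\sqrt d$, while $\vartheta\to0$. Thus no policy can improve the order $d^{-1/2}$ in Theorem 3.

## 6. Concluding Remarks

The square-root economy of scale is usually attributed to a pool of interchangeable servers. Under (1), it is available whenever each call can be spread over many agents, however different those agents are.

The bound is a worst-case statement, and particular networks have smaller gaps. We have not optimized the constants, and we do not claim that the dependence on $\vartheta$ is sharp. Theorem 2 allows arbitrary arrival sequences, but Theorem 3 uses conditionally Poisson arrivals. The converse is proved only for constant demand. Its argument relies on nearly full utilization, which optimal staffing need not produce when demand is random.

## Appendix A. Proofs of the Main Results

Consider any partition of $\mathbb R$ into consecutive intervals $I_\nu$ of length $\ell$. Put

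$$\lambda^\nu=\frac1\ell\int_{I_\nu}\Lambda(t)\,dt,\qquad v_\nu=\ell|\lambda^\nu|,\qquad\delta_\nu=\int_{I_\nu\cup I_{\nu+1}}|\Lambda(t)-\lambda^\nu|\,dt.$$

By the triangle inequality and Fubini's theorem,

$$\sum_\nu\mathbb Ev_\nu=V,\qquad\sum_\nu\mathbb E\delta_\nu\le4D(\ell). \tag{6}$$

**Proof of Proposition 1.** Round the components independently, with $\mathbb EB_k=b_k$. Then $\operatorname{Var}B_k\le b_k$. Let $x$ solve (2), and put $\tilde x_{ik}=x_{ik}B_k/b_k$, or zero if $b_k=0$. This array satisfies the capacity and spread constraints for $B$.

Its $i$th row sum has mean $\sum_kx_{ik}\le1$ and variance at most $\sum_kx_{ik}^2/b_k\le1/d$. Scaling down a row whose sum exceeds one therefore removes expected weight at most $d^{-1/2}$. Hence

$$\mathbb E\pi_d(\lambda,B)\le\pi_d(\lambda,b)+|\lambda|/\sqrt d.$$

Integrate over $\Lambda$. Some realization of $B$ does at least as well as the average. ∎

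**Proof of Theorem 1.** Fix $B$, a policy, and $\ell$. Shift the partition by an independent uniform offset, and condition on $\Lambda$ and the offset. Call a served call *regular* if it arrives and starts in the same interval.

For the interval $I_\nu$, let $n_{ik}$ be the expected number of regular class $i$ calls served by pool $k$. Let $o_{\nu k}$ be the expected service time that pool $k$ spends on these calls after the interval ends. A service time is independent of the decision to start it, so

$$\sum_kn_{ik}\le\ell\lambda_i^\nu,\qquad\sum_is_{ik}n_{ik}\le\ell B_k+o_{\nu k}.$$

Because $s_{ik}\ge1/M$, scaling down column $k$ to meet the capacity $\ell B_k$ removes at most $Mo_{\nu k}$ calls. The expected penalty of the calls arriving in $I_\nu$ is therefore at least

$$\ell\,\pi_0(\lambda^\nu,B)-M\sum_ko_{\nu k}-R_\nu,$$

where $R_\nu$ is the expected number of them that are served but not regular.

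Now average over the offset. A served call with patience $\tau$ fails to be regular with probability at most $\tau/\ell$. A service of length $\sigma$ extends beyond the interval in which it starts by at most $\sigma^2/(2\ell)$ on average. Thus $\mathbb E\sum_\nu R_\nu\le MV/\ell$ and $\mathbb E\sum_{\nu,k}o_{\nu k}\le MV/(2\ell)$.

Summing over $\nu$ and using (3) and (6), we obtain $J\ge\varphi_0(B)-C\vartheta(\ell)V$. ∎

**Proof of Theorem 2.** Let $d\ge64$. In Steps 1–3 we condition on the front and back labels and consider only the calls that are not discarded.

*Step 1 (Marginals).* A front agent $a$ is free when call $j$ arrives with probability $q_{ja}$, and is selected with probability $y_{ja}$. This follows by induction on $j$. For $l<j$, the events that $a$ was selected for call $l$ and is still unavailable from that selection are disjoint, and they have probabilities $y_{la}\bar G_{la}(t_j-t_l)$.

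Let $N_j$ be the number of agents selected for call $j$. Then $\mathbb EN_j=\mathbb EA_j=\alpha_j$.

*Step 2 (Concentration).* The *record* of a front agent lists its selections and their durations. Different agents' records are dependent, but they satisfy the following inequality.

**Lemma 1.** *If $h_a$ is a bounded positive function of the record of front agent $a$, then*

$$\mathbb E\prod_ah_a\le\prod_a(\mathbb Eh_a^2)^{1/2}.$$

Write $A_j=\sum_aY_a$, where $Y_a=g_{ja}\mathbf 1\{a\text{ is free}\}\in[0,\varepsilon]$. Take $\theta=1/(8\varepsilon)\ge1$. Since $e^u\le1+u+u^2$ for $0\le u\le1$,

$$\log\mathbb Ee^{2\theta(Y_a-\mathbb EY_a)}\le4\theta^2\varepsilon\,\mathbb EY_a.$$

Lemma 1 gives $\mathbb Ee^{\theta(A_j-\alpha_j)}\le e^{2\theta^2\varepsilon\alpha_j}\le e^{\theta/6}$. Because $\alpha_j\le2/3$,

$$\mathbb E[A_j;A_j>1]\le\mathbb Ee^{\theta(A_j-1)}\le\zeta:=e^{-\sqrt d/48}. \tag{7}$$

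In particular, $\mathbb P(A_j>1)\le\zeta$ and $\mathbb E(N_j-1)^+\le\zeta$.

Next fix an integer $n$ and deterministic weights satisfying

$$0\le f_j\le\frac3d\min\Big\{1,\frac M{((n-t_j)^+)^2}\Big\}\mathbf 1\{t_j<n+1\}. \tag{8}$$

We claim that

$$\log\mathbb E\exp\Big(\theta\sum_jf_j(N_j-\alpha_j)\Big)\le\frac{C\theta^2}d\sum_jf_j\alpha_j\qquad\text{for }|\theta|\le d/C. \tag{9}$$

Fix a front agent. Let $\chi_j$ indicate its selection for call $j$, and put $S_j=\sum_{l\ge j}f_l\chi_l$. Each of its services, real or fictitious, lasts longer than one time unit with conditional probability at least $1/M$. Hence the conditional expected number of its further selections in any unit interval is at most $M+1$.

Summing (8) over unit intervals shows that the conditional mean of $S_j$, given the history through the selection for call $j$, is at most $K=C/d$. For integers $k\ge1$, telescoping gives

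$$S_j^k\le k\sum_{l\ge j}f_l\chi_lS_l^{k-1}.$$

By induction, the corresponding conditional $k$th moment is at most $k!K^k$. It follows that $\mathbb ES_1^k\le k!K^{k-1}\mathbb ES_1$. Therefore

$$\log\mathbb Ee^{\theta(S_1-\mathbb ES_1)}\le2K\theta^2\,\mathbb ES_1\qquad\text{for }|\theta|\le1/(2K).$$

Lemma 1 now yields (9).

*Step 3 (Trimming the overflow).* We use two lemmas about a single agent.

**Lemma 2.** *If the untrimmed weights have load $L'$, trimming removes total weight at most*

$$M\sum_{n\in\mathbb Z}\ \sup_{n\le t<n+1}(L'(t)-1)^+.$$

For the next lemma, let $\Xi$ be a random finite measure, with finite mean measure $\xi$, on a space of potential calls $z$. Each $z$ has a time $t_z$, a weight $w_z\in[0,3/d]$, and a survival function $\bar G_z$ satisfying (1). Write $\Xi f=\int f\,d\Xi$, and put

$$L(t)=\int w_z\bar G_z(t-t_z)\mathbf 1\{t_z\le t\}\,\Xi(dz),\qquad\Delta_n=\sup_{n\le t<n+1}|L(t)-\mathbb EL(t)|.$$

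For $t\in[n,n+1)$, the integrand is bounded by

$$e_n(z)=w_z\bar G_z((n-t_z)^+)\mathbf 1\{t_z<n+1\},\qquad\text{and}\qquad\sum_ne_n(z)\le Cw_z. \tag{10}$$

**Lemma 3.** *Let $d\ge1$. Suppose that $\log\mathbb Ee^{\theta(\Xi f-\xi f)}\le C\theta^2\xi f/d$ whenever $0\le f\le e_n$ and $|\theta|\le d/C$. Then, for all $\mu\ge\xi e_n$ and $0\le u\le\mu$,*

$$\mathbb E(u+\Delta_n-1)^+\le(u-1)^++C\mu/\sqrt d.$$

Fix a back agent $a$. Take $w_j=x_{ja}/(1-\alpha_j)$, $\bar G_j=\bar G_{ja}$, and let $\Xi$ put mass $N_j$ on call $j$. By (1) and Markov's inequality, every $0\le f\le e_n$ satisfies (8). So (9) supplies the hypothesis of Lemma 3.

The untrimmed overflow weight is

$$x'_{ja}=w_j\mathbf 1\{N_j=0\}=x_{ja}-w_j(N_j-\alpha_j)+w_j(N_j-1)^+. \tag{11}$$

Put $\mu_n=\sum_je_n(j)$. On $[n,n+1)$, the three terms of (11) contribute to the load at most

$$\min(1,\mu_n),\qquad\Delta_n,\qquad\sum_je_n(j)(N_j-1)^+,$$

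respectively. Lemmas 2 and 3, together with (7) and (10), give

$$\mathbb E\sum_j(x'_{ja}-x''_{ja})\le C\big(d^{-1/2}+\zeta\big)\sum_n\mu_n\le\frac C{\sqrt d}\sum_jx_{ja}. \tag{12}$$

Also, (11) implies that

$$x_{ja}\le\mathbb Ex'_{ja}\le(1+3\zeta)x_{ja}. \tag{13}$$

*Step 4 (Recursion).* Let $\beta(d)\le1$ be the supremum, over all instances, of the relative loss in part (a). By convexity of the positive part, it suffices to bound the loss conditionally on the labels and then average.

By Hoeffding's inequality, a call is discarded with probability at most $e^{-d/18}$. For a retained call and a front agent, the probability of a real service is at least

$$y_{ja}-g_{ja}\mathbb P(A_j>1)\ge(1-\varepsilon-\zeta/\varepsilon)x_{ja}.$$

Given the whole front stage, the trimmed overflow is a fixed $(d/3)$-spread plan. The coins and service times of the back agents are independent of it. By (12) and (13), the loss on back agents is at most $Cd^{-1/2}+(1+3\zeta)\beta(d/3)$ times their planned weight. Each agent is a back agent with probability one half, so

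$$\beta(d)\le\frac C{\sqrt d}+\frac12\,\beta(d/3).$$

Multiply by $\sqrt d$. Since $\sqrt3/2<1$, and $\sqrt d\,\beta(d)\le8$ for $d<64$, the quantity $\sqrt d\,\beta(d)$ is bounded. This proves (a).

*Step 5 (Individual pairs).* In the variant, a stage with parameter $d$ multiplies its overflow weights by $(1-\eta)^+$ before trimming, where $\eta=C_1\sqrt{(\log d)/d}$. The assertion is trivial if $\eta\ge1/2$, so assume that $\eta<1/2$.

The weight of $(j,a)$ is trimmed only if the untrimmed load at $t_j$ exceeds one. The second or third term of (11) must then contribute at least $\eta/2$ to that load. For the second term, apply (9) with $f_l=w_l\bar G_{la}(t_j-t_l)\mathbf 1\{l\le j\}$, for which $\sum_lf_l\le3$. For large $C_1$, the resulting probability is at most $1/d$. For the third term, Markov's inequality gives probability at most $6\zeta/\eta$.

The untrimmed weight is at most $3x_{ja}$, so $\mathbb Ex''_{ja}\ge(1-C\eta)x_{ja}$. Arguing as in Step 4, the worst relative shortfall $\beta'(d)$ of a single pair satisfies $\beta'(d)\le C\eta+\beta'(d/3)/2$. Iteration proves (b). ∎

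**Proof of Theorem 3.** Condition on $\Lambda$. Dividing each pool's allocation equally among its agents turns a solution of (2) for $B$ into one with unit capacities and entries at most $1/d$. Let $R(\lambda)=p\cdot\lambda-\pi_d(\lambda,B)$ be the rate at which the LP avoids penalties. For the period $I_\nu$, put

$$n_{ia}=\int_{I_\nu}\Lambda_i(t)\psi_{ia}(Z(t))\,dt.$$

Because $\sum_a\psi_{ia}\le1$,

$$\sum_{i,a}|n_{ia}-\ell\lambda_i^\nu\hat x_{ia}^\nu|\le\delta_\nu. \tag{14}$$

*Step 1 (Value of the learned weights).* The function $\frac12\sum_aZ_a^2$ starts at zero and remains nonnegative. Computing its expected change, and using $\sum_as_{ia}^2\psi_{ia}^2\le M/d$, we get

$$\mathbb E\int_{I_\nu}\sum_aZ_a\Big(\sum_i\Lambda_is_{ia}\psi_{ia}-1\Big)dt\ge-\frac{Mv_\nu}{2d}.$$

Compare the maximizer in (4) with an optimal LP solution for $\Lambda(t)$. The capacity constraints give

$$\sum_{i,a}p_i\Lambda_i\psi_{ia}\ge R(\Lambda(t))+\sqrt d\sum_aZ_a\Big(\sum_i\Lambda_is_{ia}\psi_{ia}-1\Big).$$

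Consequently,

$$\mathbb E\sum_{i,a}p_in_{ia}\ge\int_{I_\nu}R(\Lambda(t))\,dt-\frac{Cv_\nu}{\sqrt d}.$$

By (14) and the definition of $\delta_\nu$, the untrimmed weights assigned during $I_{\nu+1}$, each multiplied by its call's penalty, have expected sum at least

$$\int_{I_\nu}R(\Lambda(t))\,dt-\frac{Cv_\nu}{\sqrt d}-2\delta_\nu. \tag{15}$$

*Step 2 (Their mean workload).* Let $W_a$ be the virtual work added to $Z_a$ during $I_\nu$, and let $\tilde W_a=\sum_is_{ia}n_{ia}$ be its compensator. An agent receives work only when $Z_a<M/\sqrt d$, and each increment is at most $\sqrt M/d$. Hence

$$W_a\le\ell+\frac C{\sqrt d},\qquad\mathbb E(W_a-\tilde W_a)^2\le\frac Cd\,\mathbb E\tilde W_a.$$

Since $\ell\ge1$, we have $\mathbb P(\tilde W_a>\ell)\le\mathbb E\tilde W_a$. The Cauchy–Schwarz inequality gives

$$\mathbb E(\tilde W_a-\ell)^+\le\mathbb E\Big[|\tilde W_a-W_a|+\frac C{\sqrt d}\,;\ \tilde W_a>\ell\Big]\le\frac C{\sqrt d}\,\mathbb E\tilde W_a.$$

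Put $\rho_a=\sum_i\lambda_i^\nu s_{ia}\hat x^\nu_{ia}$. Summing over agents and using (14),

$$\ell\sum_a\mathbb E(\rho_a-1)^+\le C\Big(\frac{v_\nu}{\sqrt d}+\delta_\nu\Big). \tag{16}$$

*Step 3 (Trimming).* Let $L_a^\nu$ be the untrimmed load due to calls arriving in $I_\nu$. During $I_{\nu+1}$, the total untrimmed load $L_a'$ satisfies

$$(L_a'-1)^+\le(L_a^{\nu+1}-1)^++\sum_{\nu'\le\nu}L_a^{\nu'}.$$

We bound the contributions of these two terms to Lemma 2. Condition on the arrivals before $I_{\nu+1}$, which fixes $\hat x^\nu$.

The arrivals in $I_{\nu+1}$ form a Poisson measure $\Xi$. For $0\le f\le1/d$ and $|\theta|\le d$,

$$\log\mathbb Ee^{\theta(\Xi f-\xi f)}=\xi(e^{\theta f}-1-\theta f)\le\theta^2\xi f/d,$$

so Lemma 3 applies. Moreover,

$$\mathbb EL_a^{\nu+1}(t)\le\rho_a+\int_{I_{\nu+1}\cap(-\infty,t]}\sum_i|\Lambda_i(u)-\lambda_i^\nu|\,\hat x^\nu_{ia}\bar G_{ia}(t-u)\,du.$$

Apply Lemma 3 on each of the $\ell$ unit intervals of $I_{\nu+1}$, with $\mu=\xi e_n$ and with $u$ equal to the supremum of the mean load on that interval. Sum over intervals and agents, using (10) and $\sum_a\hat x_{ia}^\nu\le1$. The first term contributes at most

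$$\ell\sum_a(\rho_a-1)^++C\delta_\nu+Cv_{\nu+1}/\sqrt d.$$

After its period ends, $L_a^{\nu+1}$ is nonincreasing. Consider a class $i$ call arriving $u$ time units before that end. Its contribution to all later unit intervals is at most

$$\sum_a\hat x^\nu_{ia}\sum_{n\ge0}\bar G_{ia}(u+n).$$

By (1), this function of $u\ge0$ is bounded by $C$ and has integral at most $C$. The expected contribution of the period's calls to later intervals is therefore at most $C(v_\nu/\ell+\delta_\nu)$.

By Lemma 2, (16), and (6), trimming removes total expected weight at most $C(d^{-1/2}+\vartheta(\ell))V$.

*Step 4 (Routing).* The trimmed weights form a $d$-spread plan that depends only on the arrivals. Apply Theorem 2(a) conditionally on the arrivals. Since $p_i\le1$, the cascade adds an expected penalty of at most $CV/\sqrt d$.

Summing (15) over $\nu$ and accounting for both losses, we obtain

$$J\le\varphi_d(B)+C\big(d^{-1/2}+\vartheta(\ell)\big)V.$$

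Proposition 1 completes the proof. ∎

**Proof of Theorem 4.** Put $\delta'=\delta+T^{-1/2}$. Since $\Phi_d\le\varphi_d(0)\le V$, we may assume that $d\delta'\le1$. Choose $B$ and a policy with $J\le\Phi_0+\delta'V$.

*Step 1 (Idleness and waiting are small).* For agent $a$, let $n_{ia}$ be the expected number of class $i$ calls served, $\iota_a$ the expected idle time in $[0,T]$, and $o_a$ the expected busy time after $T$. Then

$$\sum_is_{ia}n_{ia}=T-\iota_a+o_a.$$

A call that arrives before $T-2\sqrt T$ and has patience at most $\sqrt T$ is in service after $T$ for at most $\sigma^2/\sqrt T$ time units. The expected number of other calls is at most $CV/\sqrt T$. Hence $\sum_ao_a\le CV/\sqrt T$.

Let $\bar p_i=\min_kw_ks_{ik}$. With unlimited hiring, $\Phi_0=T\sum_i\lambda_i\bar p_i$. Let $u_i$ be the expected number of class $i$ abandonments. Then

$$J-\Phi_0=\sum_aw_a(\iota_a-o_a)+\sum_{i,a}(w_as_{ia}-\bar p_i)n_{ia}+\sum_i(p_i-\bar p_i)u_i.$$

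The middle sum is nonnegative, so $\sum_a\iota_a+\sum_iu_i\le C\delta'V$. Each waiting call abandons at rate at least $1/M$. The expected total waiting time is therefore also at most $C\delta'V$.

*Step 2 (Prompt service implies spread).* Fix $h>0$, and let $n'_{ia}$ count only the calls that wait at most $h$. By Markov's inequality,

$$\sum_{i,a}(n_{ia}-n'_{ia})\le C\delta'V/h.$$

A call counted in $n'_{ia}$ must arrive when the residual service time of agent $a$ is at most $h$. The expected length of the set of such times in $[0,T]$ is at most

$$\tau_a:=\iota_a+h\sum_in_{ia}.$$

Arrivals remain Poisson in the filtration that reveals each service time when the service starts. Hence $n'_{ia}\le\lambda_i\tau_a$. Availability inequalities of this kind are familiar in online matching; see Torrico and Toriello (2022).

At most $d\sum_a\tau_a/T$ agents have $\tau_a>T/d$, and each agent serves at most $M(T+o_a)$ calls in expectation. Deleting the assignments of these agents removes at most $Cd(\delta'+h)V$ calls. For the other agents, $x_{ia}=n'_{ia}/(\lambda_iT)$ is at most $1/d$; put $x_{ia}=0$ if $\lambda_i=0$. Scaling down to meet the capacities removes at most $M\sum_ao_a$ further calls.

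Adding these weights within pools gives a feasible solution of (2). Therefore

$$\Phi_d\le\varphi_d(B)\le J+C\big(d\delta'+dh+\delta'/h\big)V.$$

Take $h=\sqrt{\delta'/d}$ to obtain the stated bound. It gives the "only if" assertion. The "if" assertion follows from Theorems 1 and 3, by taking the limit along the sequence and then letting $d\to\infty$. ∎

## Appendix B. Proofs of Auxiliary Results

**Proof of Lemma 1.** We first prove a numerical inequality. Let $H(z)=1+2z+8z^2$. If the negative parts of the real numbers $z_a$ sum to $Q\le1$, then

$$\Big(1+\sum_az_a\Big)^2\le\prod_aH(z_a). \tag{17}$$

Note that $1+\sum_az_a\ge0$. For $z\le1$ we have $H(z)\ge e^{2z}$, which proves (17) when every $z_a\le1$.

Otherwise, suppose that $z_1>1$, and let $P$ be the sum of the other positive terms. We have $H(z_1)\ge e^2z_1^2$, and $H(z)\ge(1+z)^2$ for $z\ge0$. Hence

$$\prod_aH(z_a)^{1/2}\ge z_1(1+P)e^{1-Q}\ge z_1+P+1-Q,$$

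which again gives (17).

Let $\mathcal G_j$ be generated by all selections for calls $1,\ldots,j$ and by their durations. Given $\mathcal G_{j-1}$, the law of the next entry in an agent's record depends only on that agent's own record. By backward induction,

$$U_a(j):=\big(\mathbb E[h_a^2\mid\mathcal G_j]\big)^{1/2}$$

depends only on the record of $a$ through call $j$. It suffices to show that $\prod_aU_a(j)$ is a supermartingale.

Condition on $\mathcal G_{j-1}$. If $A_j>1$, the next entries are independent, and Jensen's inequality gives the claim.

Suppose that $A_j\le1$, and let $g_a\le1/8$ be the conditional selection probability of agent $a$. Let $u_a$ be the value of $U_a(j)$ if $a$ is not selected, and let $u_a\rho_a$ be its root mean square if $a$ is selected. Put $z_a=g_a(\rho_a-1)$, with $z_a=0$ if $g_a=0$. Then

$$U_a(j-1)^2=u_a^2\big(1-g_a+g_a\rho_a^2\big)\ge u_a^2H(z_a).$$

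At most one agent is selected, so

$$\mathbb E\Big[\prod_aU_a(j)\,\Big|\,\mathcal G_{j-1}\Big]\le\Big(1+\sum_az_a\Big)\prod_au_a.$$

The negative parts of the $z_a$ sum to at most $\sum_ag_a\le1$. Inequality (17) completes the proof. ∎

**Proof of Lemma 2.** Suppose that weight $W>0$ is removed from the calls arriving in $[n,n+1)$. Let $t$ be the last time in this interval at which weight is removed. The trimmed load at $t$ equals one. Each unit of weight removed in the interval would have contributed at least $1/M$ to the load at $t$, by (1). Hence $L'(t)\ge1+W/M$. Sum over $n$. ∎

**Proof of Lemma 3.** Put $\mu_0=\xi e_n$. We first show that

$$\mathbb E\Delta_n^2\le C\mu_0/d. \tag{18}$$

For $t\in[n,n+1)$, the integrand defining $L(t)$ is the difference of

$$e_n(z)\mathbf 1\{t_z\le t\}\qquad\text{and}\qquad\big(e_n(z)-w_z\bar G_z(t-t_z)\big)\mathbf 1\{t_z\le t\}.$$

Both families are nondecreasing in $t$ and lie between $0$ and $e_n$. It therefore suffices to bound $\sup_t|\Xi f_t-\xi f_t|$ for one such family $(f_t)$.

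If $\mu_0\le1/d$, the supremum is at most $\Xi e_n+\mu_0$. The hypothesis gives $\operatorname{Var}(\Xi e_n)\le C\mu_0/d$, and (18) follows.

If $\mu_0>1/d$, choose $K$ with $1/(2d)<2^{-K}\mu_0\le1/d$. Adjoin $0$ and $e_n$ to the family, and fill its jumps by linear interpolation. In the resulting ordered family, choose members whose $\xi$-integrals are the multiples of $2^{-K}\mu_0$, beginning with $0$ and ending with $e_n$.

At dyadic level $k\le K$ there are $2^k$ increments $f$ between these members. Each satisfies $0\le f\le e_n$ and $\xi f=2^{-k}\mu_0>1/(2d)$. Apply the hypothesis with $\theta$ equal to a small constant times $\pm\sqrt{d/\xi f}$. This gives

$$\|\Xi f-\xi f\|_4\le C\sqrt{2^{-k}\mu_0/d}.$$

The maximum over the $2^k$ increments has $L^4$ norm at most $C2^{-k/4}\sqrt{\mu_0/d}$. Each chosen member is a sum of at most one increment from each level. Summing over $k$ bounds the maximum over the chosen members by $C\sqrt{\mu_0/d}$ in $L^4$.

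By monotonicity, passing to the whole family adds at most $2/d\le2\sqrt{\mu_0/d}$. This proves (18).

Finally, if $\mu\ge1/2$, then $\mathbb E\Delta_n\le C\sqrt{\mu/d}\le C\mu/\sqrt d$. If $\mu<1/2$, then

$$(u+\Delta_n-1)^+\le(\Delta_n-\tfrac12)^+\le\Delta_n^2,$$

whose mean is at most $C\mu/d$. The lemma follows in both cases. ∎
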